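# The cost of a superfluous BEKK lag under the Efficient Determination Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Efficient Determination Criterion (EDC) charges a BEKK model for $m$ series $m^2$ parameters per lag. We ask how much log-likelihood a superfluous lag actually gains. In a regular model the answer would be about $m^2/2$. We prove that, as the sample size and then $m$ tend to infinity, the gain is $m^2+dm$ plus a Tracy–Widom fluctuation of order $m^{2/3}$. The penalty of AIC is therefore exactly critical, and the sign of $d$ decides its behaviour. If $\kappa$ is the excess kurtosis, then $d=\kappa$ for white noise with independent components, and $d=-\kappa/(\kappa+3)$ for Gaussian scalar BEKK-ARCH processes of any order. For Gaussian white noise, AIC accepts a superfluous lag with limiting probability $0.168\ldots$ These results follow from a general limit theorem for normalized Gaussian quadratic forms.

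## 1. Introduction

Order selection by penalized likelihood goes back to the criteria AIC of Akaike [1] and BIC of Schwarz [2]. Shibata [3] found the limit law of the order chosen by AIC in autoregressions. Zhao et al. [4] embedded both criteria in the EDC, whose penalty is adjustable. Resende & Dorea [5] carried the EDC to partially nested models and applied it to the BEKK models of Engle & Kroner [6]. Later consistency results cover causal time series [7, 8], sparse BEKK-ARCH models of high dimension [9] and non-identifiable models [10]. They use diverging penalties and do not determine the gain that the penalty has to offset.

For a BEKK lag, this gain cannot be read from the parameter count. The matrices $A$ and $-A$ give the same model, and the score in $A$ vanishes at $A=0$. Hence the identifiability and the nonsingular information assumed in [5] fail when a lag is superfluous. The method of Chernoff [11], developed further in [12, 13], expresses the limiting gain as a maximum over a cone. For univariate GARCH models this limit was studied by Francq & Zakoïan [14]. For BEKK models the cone is not convex, and the size of the maximum does not seem to have been investigated.

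In this work, that size is determined down to its fluctuations. The closest statistical results we know are those of Nadler [15] and Bai et al. [16], who study AIC for the number of principal components through extreme sample eigenvalues. Two new difficulties arise here. The gain is not an eigenvalue, because the information depends on the direction of $A$. Also, the score matrix is invariant under partial transposition, so it violates the fullness hypothesis of the edge universality theorem of Alt et al. [17].

Our proof passes through the free energy of the spherical spin glass, whose Tracy–Widom fluctuations were established by Baik & Lee [18]. They deduce the free energy from the largest eigenvalue. We argue in the opposite direction, using Gaussian interpolation as in [19, 20].

Section 2 states the general theorem, and Section 3 applies it to BEKK order estimation. The two theorems are proved in the appendices.

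## 2. General framework

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|$ for the operator norm. Let $D=m^2$, let $\sigma$ be the uniform probability on the unit sphere $\mathbb S\subset\mathbb R^D$, and let $\Gamma$ be a standard Gaussian vector in $\mathbb R^D$. The Tracy–Widom law of the Gaussian orthogonal ensemble is denoted by $TW_1$, and its distribution function by $F_1$.

When an additional parameter $a\in\mathbb R^D$ enters a model through $aa'$, the limiting gain has the form
$$
\xi=\sup_{a\in\mathbb R^D}\Big\{\frac{g(a)}2-\frac{v(a)}4\Big\}=\max_{a\in\mathbb S}\frac{g(a)_+^2}{4v(a)}. \tag{1}
$$
Here the score is $g(a)=a'Za$, for a centred Gaussian symmetric matrix $Z$, and the information $v$ is a positive quartic form. We consider a sequence of such pairs $(g,v)$ indexed by $m$. The constant $L$ below does not depend on $m$.

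**Definition 1.** A linear map $\iota$ from $\mathbb R^D$ into a space of matrices is *diffuse* if $|\iota a|\le L|a|$ for all $a$ and $E\|\iota\Gamma\|\le L\sqrt m$. A *remainder* is a sum of at most $L$ functions of $(a,b)$, each quadratic in $a$ and in $b$, and each of one of the following types:

- a function bounded in absolute value by $L|a|^2|b|^2/m$;
- $\pm\operatorname{Tr}[(\iota_1a_1)(\iota_2a_2)(\iota_3a_3)(\iota_4a_4)]$, where the $\iota_j$ are diffuse, two of the $a_j$ equal $a$ and the other two equal $b$.

A remainder is small in most directions, but it may be of order one in others.

**Assumption A1.** $\operatorname{Cov}(g(a),g(b))=2\langle a,b\rangle^2+2\mathcal E(a,b)$ for a remainder $\mathcal E$.

**Assumption A2.** $v(a)=|a|^4+\mathcal E^*(a,a)$ for a remainder $\mathcal E^*$, and $\liminf_m\min_{\mathbb S}v\ge1$.

**Theorem 1.** *Suppose that A1–A2 hold, and put*
$$
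d_m=m\left[\int\Big(\tfrac12\operatorname{Var}g(a)-v(a)\Big)d\sigma(a)-\tfrac12\operatorname{Var}\int g\,d\sigma\right]. \tag{2}
$$
*Then $m^{-2/3}(\xi-m^2-d_mm)\Rightarrow TW_1$ as $m\to\infty$.*

For a correctly specified likelihood we have $\operatorname{Var}g=2v$, so that $d_m\le0$. This gives the following bound.

**Corollary 1.** *If A1–A2 hold and $\operatorname{Var}g=2v$, then $\limsup_mP(\xi>m^2)\le1-F_1(0)\approx0.168$.*

The proof of Theorem 1 is in Appendix A. We trap the largest eigenvalue of $Z$ between two linear combinations of free energies, and compare these with their values for the orthogonal ensemble. We then show that $v$ is almost constant on the directions that matter in (1).

## 3. BEKK order estimation

Consider the BEKK models of orders $(0,q)$, $0\le q\le K$, with one matrix per lag:
$$
H_t(\theta)=C+\sum_{l=1}^qA_lX_{t-l}X_{t-l}'A_l',\qquad\theta=(C,A_1,\dots,A_q)\in\Theta_q .
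$$
All orders are fitted to the same observations, using
$$
\log L_n(\theta)=\sum_{t=K+1}^nl_t(\theta),\qquad l_t(\theta)=-\tfrac12X_t'H_t(\theta)^{-1}X_t-\tfrac12\log\det H_t(\theta).
$$
The EDC estimator $\hat r$ minimizes $-\max_{\Theta_q}\log L_n+c_n\gamma(q)$, where $\gamma(q)-\gamma(q-1)=m^2$. AIC is the case $c_n=1$. The gain of lag $q$ is
$$
\Lambda_{n,q}=\max_{\Theta_q}\log L_n-\max_{\Theta_{q-1}}\log L_n .
$$

Let the true order be $(0,r)$, with $r<K$ both fixed. We assume B1, and that the data are an invertible linear image of a process $X^\circ$ satisfying either B2 or B3. In both cases the coordinates of $X^\circ$ are assumed to have finite moments of order 8, and $\kappa$ denotes their excess kurtosis.

**B1.** The sets $\Theta_q$ are compact and nested, $C$ is positive definite on them, and the true parameter is an interior point of $\Theta_q$ for $q\ge r$.

**B2** ($r=0$)**.** The variables $X^\circ_{t,i}$ are i.i.d., with mean 0, variance 1 and $\kappa\ge-1$. Their law does not depend on $m$.

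**B3** ($r\ge1$)**.** The process $X^\circ$ is stationary and, given its past, $X^\circ_t$ is centred Gaussian with covariance $I+\sum_{l=1}^r\alpha_lX^\circ_{t-l}(X^\circ_{t-l})'$. The numbers $\alpha_l>0$ are fixed and $\sum\alpha_l<1$.

Condition B3 gives the scalar BEKK-ARCH process with an arbitrary positive definite intercept. The fitted matrices $A_l$ are not restricted to be scalar. Each coordinate of $X^\circ$ is then a univariate Gaussian ARCH$(r)$ process, so $\kappa$ is positive and does not depend on $m$.

**Theorem 2.** *Assume B1 and either B2 or B3.*

*(i) For fixed $m$ and $n\to\infty$, $\Lambda_{n,r+1}$ converges in law to a variable $\xi_m$. Under B2, the gains $\Lambda_{n,1},\dots,\Lambda_{n,K}$ converge jointly to independent copies of $\xi_m$. For $q<r$, the quantity $n^{-1}(\max_{\Theta_r}\log L_n-\max_{\Theta_q}\log L_n)$ has a positive a.s. limit.*

*(ii) As $m\to\infty$,*
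$$
\frac{\xi_m-m^2-dm}{m^{2/3}}\Rightarrow TW_1,\qquad
d=\begin{cases}\kappa&\text{under B2},\\ -\kappa/(\kappa+3)&\text{under B3}.\end{cases}
$$

Thus kurtosis from independent innovations raises the gain, while kurtosis from conditional heteroskedasticity lowers it. For $r=1$ one has $d=-2\alpha_1^2/(1-\alpha_1^2)$.

We say that probabilities $p_{n,m}$ tend to $p$ if $\lim_m\limsup_n|p_{n,m}-p|=0$.

**Corollary 2.** *Under the hypotheses of Theorem 2, let $c_n=c(m)$ be constant in $n$, and suppose that*
$$
m^{4/3}\big(c(m)-1-d/m\big)\to x\in[-\infty,\infty].
$$
*If $K=r+1$, then $P(\hat r=r)\to F_1(x)$. Under B2 and for any $K$, the law of $\hat r$ tends to that of*
$$
\operatorname*{argmax}_{0\le q\le K}\ \sum_{l=1}^q(\tau_l-x),
$$
*where the $\tau_l$ are independent with law $TW_1$. This means $0$ if $x=\infty$, and $K$ if $x=-\infty$.*

Indeed, Theorem 2(i) excludes the orders below $r$. Among the others, $\hat r$ maximizes the partial sums of $m^{-2/3}(\Lambda_{n,l}-c(m)m^2)$. These steps converge to $\tau_l-x$, and the limit has no ties because $F_1$ is continuous.

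In particular, the critical constant penalty is 1. For a regular model with $m^2$ additional parameters the gain is $\chi^2_{m^2}/2$, and the critical penalty is $1/2$. For AIC with $K=r+1$ we obtain the following limits.

| True process | Limiting probability of overfitting |
|---|---|
| White noise, $\kappa<0$ | $0$ |
| White noise, $\kappa=0$ | $1-F_1(0)\approx0.168$ |
| White noise, $\kappa>0$ | $1$ |
| Gaussian scalar BEKK-ARCH, $r\ge1$ | $0$ |

In the third case AIC selects the largest order offered, for every $K$.

## 4. Conclusion

For the processes considered, a superfluous BEKK lag gains twice what its parameter count suggests. This places AIC on the boundary between rejecting and accepting the lag. The penalty $c=1+d/m+xm^{-4/3}$ accepts it with limiting probability $1-F_1(x)$.

Our limits take $n\to\infty$ first, and we do not determine how fast $n$ must grow with $m$. Non-scalar true coefficients and the gain from lagged $H_t$ terms also remain open. The failure of AIC for white noise with $\kappa\ge0$ does extend to the full grid of orders in [5], since additional candidates cannot raise the probability of selecting the true order.

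## Appendix A. Proof of Theorem 1

In this appendix $m$ is large, and $C,c>0$ are constants depending only on $L$. The nuclear norm is $\|\cdot\|_1$, and $\lambda(M)$ is the largest eigenvalue of $M$. Let $W$ be a symmetric $D\times D$ matrix with density proportional to $e^{-\operatorname{Tr}W^2/4}$, so that $\operatorname{Cov}(a'Wa,b'Wb)=2\langle a,b\rangle^2$. Let $\Gamma_1,\Gamma_2$ be copies of $\Gamma$. We take $Z,W,\Gamma_1,\Gamma_2$ independent.

**Lemma 1** (known results [19–23])**.**

*(i) An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $P(|f-Ef|>x)\le2e^{-x^2/2\ell^2}$.*

*(ii) For the uniform probability on $\mathbb S$, or on $SO(D)$ with the Frobenius distance, $\operatorname{Var}f\le CD^{-1}E|\nabla f|^2$. The points at distance more than $\delta$ from a set of measure at least $1/2$ have measure at most $2e^{-cD\delta^2}$.*

*(iii) Let $h_0,h_1$ be continuous centred Gaussian fields on a compact metric space, and let $\mu$ be a finite nonzero measure. If their covariances differ by at most $\delta$, so do the numbers $E\log\int e^{h_i}d\mu$. If every increment of $h_0$ has variance at most that of $h_1$, then*
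$$
E\log\int e^{h_0}d\mu\le E\log\int e^{h_1}d\mu,\qquad E\sup(h_0+f)\le E\sup(h_1+f)
$$
*for every continuous deterministic $f$.*

*(iv) $m^{1/3}(\lambda(W)-2m)\Rightarrow TW_1$ and $E\lambda(W)\le2m$.*

Pad the matrices $\iota a$ occurring in $\mathcal E$ and $\mathcal E^*$ with zeros to a common square size. Let $Ja$ be the block row formed by all of them and their transposes. Then $|Ja|\le C|a|$, and Lemma 1(i) gives $\|J\Gamma\|\le C\sqrt m$ outside an event of probability $e^{-cm}$. Hence, for a suitable $C_0$,
$$
\mathcal F=\{a\in\mathbb S:\|Ja\|\le C_0/\sqrt m\}\quad\text{satisfies}\quad\sigma(\mathcal F^c)\le Ce^{-cm}.
$$

The trace of a product of four matrices is bounded by the Frobenius norms of any two factors times the operator norms of the other two. Let $a,b\in\mathcal F$, and let $\tilde a,\tilde b\in\mathbb S$ lie within $\delta\le2$ of them. Expanding in the differences gives
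$$
|\mathcal E(a,b)|\le\frac Cm,\qquad
|\mathcal E(\tilde a,\tilde b)-\mathcal E(a,b)|\le C\Big(\frac{\delta+\delta^2}m+\frac{\delta^3}{\sqrt m}+\delta^4\Big)\le C\Big(\frac\delta m+\delta^4\Big). \tag{A.1}
$$
The same bounds hold for $\mathcal E^*$. Similarly, $T(a)=(Ja)(Ja)'(Ja)$ satisfies
$$
\|T(a)\|_1\le C/\sqrt m,\qquad\|T(\tilde a)-T(a)\|_1\le C(\delta/\sqrt m+\delta^2). \tag{A.2}
$$

Let $O$ be uniform on $SO(D)$. By invariance, $E\,\mathcal E(Oa,Ob)=\mu_1\langle a,b\rangle^2+\mu_2$ for $a,b\in\mathbb S$, and (A.1) gives $|\mu_1|+|\mu_2|\le C/m$. Put
$$
s=\sqrt{1+\mu_1},\qquad g_0(a)=s\,a'Wa,\qquad\bar v=\int v\,d\sigma=1+O(1/m),
$$
$$
\Delta(a,b)=2\big[\mathcal E(a,b)-\mu_1\langle a,b\rangle^2-\mu_2\big].
$$
On $\mathbb S$, the covariance of $g$ minus that of $g_0$ equals $\Delta+2\mu_2$.

**Lemma 2.** *There is a constant $C_1$ such that, for all $a,b\in\mathbb S$,*
$$
P\big(|\Delta(Oa,Ob)|>C_1m^{-27/20}\big)\le2e^{-cm^{13/10}}.
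$$
*The set $\mathcal T=\{a\in\mathcal F:|v(a)-\bar v|\le m^{-3/2}\}$ satisfies $\sigma(\mathcal T^c)\le C/m$.*

*Proof.* The gradient of a remainder at $(a,b)\in\mathbb S^2$ has norm at most $C(m^{-1}+\|Ja\|^2+\|Jb\|^2)$. By Lemma 1(ii), the variances of $\Delta(Oa,Ob)$ and $v(Oa)$ are therefore at most $Cm^{-4}$. Chebyshev's inequality gives the second claim.

It also shows that the rotations with $Oa,Ob\in\mathcal F$ and $|\Delta(Oa,Ob)|\le m^{-3/2}$ have measure at least $1/2$. Apply Lemma 1(ii) to this set with $\delta=m^{-7/20}$, and use (A.1). ∎

**Lemma 3.** *Let $\epsilon=m^{-9/10}$. For a suitable $C_2$, every increment of $g$ on $\mathbb S$ has variance at most that of $g_0+h$, where*
$$
h(a)=\sqrt\epsilon\,\langle\Gamma_1,a\rangle+C_2\epsilon^{-1/2}\langle J\Gamma_2,T(a)\rangle .
$$

*Proof.* Put $u=a+b$, $w=a-b$, $U=Ju$ and $V=Jw$. Then $g(a)-g(b)=u'Zw$, and the increment of $g_0$ has variance $s^2|u|^2|w|^2$.

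After polarization, each trace in $\mathcal E$ has two factors depending on $u$ and two depending on $w$. By cyclicity it splits into two products, each with one factor of each kind. Each such product is a block of $U'V$ or the transpose of one. Thus
$$
\operatorname{Var}(u'Zw)\le s^2|u|^2|w|^2+C|w|^2/m+C|U'V|^2 .
$$
Direct expansion gives
$$
4\langle T(a)-T(b),V\rangle=|U'V|^2+|UV'|^2+\operatorname{Tr}[(UV')^2]+|V'V|^2\ge|U'V|^2 .
$$
Let $J^*$ be the adjoint of $J$, and put $z=J^*(T(a)-T(b))$. Then $|U'V|^2\le4|w||z|$. Finally,
$$
C|w|^2/m+4C|w||z|\le\epsilon|w|^2+C_2^2\epsilon^{-1}|z|^2,
$$
and the right side is the variance of $h(a)-h(b)$. ∎

Put $g_t=\sqrt t\,g+\sqrt{1-t}\,g_0$ and $\beta_0=m\log m$. Let $\langle\cdot\rangle_t$ denote the average over independent $a,b\in\mathbb S$ whose densities with respect to $\sigma$ are proportional to $e^{\beta g_t}$ and $e^{\tilde\beta g_t}$.

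**Lemma 4.** *Uniformly in $t\in[0,1]$ and $\beta,\tilde\beta\in\{\beta_0,2\beta_0,4\beta_0\}$,*
$$
E\big\langle|\Delta(a,a)|+|\Delta(a,b)|\big\rangle_t\le Cm^{-27/20}.
$$

*Proof.* The logarithm of the weight $\langle1_S\rangle_t$ of a set $S$ of positive measure is a $C\beta_0$-Lipschitz function of standard Gaussian variables. By Lemma 1(i),
$$
E\log\langle1_S\rangle_t\le-cm^{13/10}\quad\text{implies}\quad E\langle1_S\rangle_t\le Ce^{-c\sqrt m}. \tag{A.3}
$$
Write $\Psi_t(\beta,S)=E\log\int_Se^{\beta g_t}d\sigma$. Put $\delta(a)=\operatorname{dist}(a,\mathcal F)$, $S_0=\{\delta\le m^{-1/5}\}$ and $S_1=\mathbb S\setminus S_0$. By (A.1), the covariances of $g_t$ and $g_0$ differ by at most $Cm^{-4/5}$ on $S_0^2$.

*A lower bound.* At $t=0$ the averaged law of $a$ is $\sigma$, by rotation invariance. Hence $\langle1_{S_0}(a)\rangle_0\ge1/2$ outside an event of probability $4e^{-cm^{8/5}}$. This weight is always at least $\frac12e^{-2\beta s\|W\|}$, so $\Psi_0(\beta,S_0)\ge\Psi_0(\beta,\mathbb S)-1$. Lemma 1(iii) now gives
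$$
\Psi_t(\beta,\mathbb S)\ge\Psi_t(\beta,S_0)\ge\Psi_0(\beta,\mathbb S)-C\beta_0^2m^{-4/5}. \tag{A.4}
$$
Note that $\beta_0^2m^{-4/5}=o(m^{13/10})$.

*The set $S_1$.* The increments of $g_t$ are also dominated by those of $g_0+h$. Apply Lemma 1(iii), and then Jensen's inequality in $W$ with $h$ fixed. By rotation invariance,
$$
\Psi_t(\beta,S_1)\le\Psi_0(\beta,\mathbb S)+E\log\int_{S_1}e^{\beta h}d\sigma .
$$
Outside an event of probability $Ce^{-cm}$, we have $|\Gamma_1|\le2m$ and $\|J\Gamma_2\|\le C\sqrt m$. Then (A.2) yields, uniformly on $S_1$,
$$
\beta h(a)\le C\beta_0\big(m^{11/20}+m^{19/20}\delta(a)^2\big)=o\big(m^2\delta(a)^2\big).
$$
By Lemma 1(ii), $\int e^{cm^2\delta^2}d\sigma\le C$ for small $c$. It follows that $\log\int_{S_1}e^{\beta h}d\sigma\le-cm^{8/5}$. The exceptional event contributes $o(1)$ to this upper bound, since $E\sup h^2$ grows at most polynomially in $m$. By (A.4) and (A.3), $S_1$ has expected weight at most $Ce^{-c\sqrt m}$.

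*Atypical pairs.* Let
$$
S_2=\{(a,b)\in S_0^2:|\Delta(a,a)|+|\Delta(a,b)|>2C_1m^{-27/20}\}.
$$
We may assume that it has positive measure. At $t=0$ the averaged law of $(a,b)$ is invariant under simultaneous rotations. Jensen's inequality and Lemma 2 give $E\log\langle1_{S_2}\rangle_0\le-cm^{13/10}$.

By Lemma 1(iii), passing from $0$ to $t$ changes
$$
E\log\iint_{S_2}e^{\beta g_t(a)+\tilde\beta g_t(b)}\,d\sigma\,d\sigma
$$
by at most $C\beta_0^2m^{-4/5}$. With (A.4), this shows that (A.3) applies to $S_2$. Since $|\Delta|\le C$ on $\mathbb S^2$, the lemma follows. ∎

The next lemma is deterministic. For a symmetric $D\times D$ matrix $M$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, put $\psi(\beta)=\log\int e^{\beta a'Ma}d\sigma(a)$ and
$$
\lambda^+(M)=\frac{\psi(2\beta_0)-\psi(\beta_0)+\frac D2\log2}{\beta_0},\qquad
\lambda^-(M)=\frac{\psi(4\beta_0)-2\psi(2\beta_0)+\psi(\beta_0)}{\beta_0}.
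$$

**Lemma 5.** *We have $\lambda^-(M)-C/m\le\lambda_1\le\lambda^+(M)+C/m$. If $\sum_{i\ge2}(\lambda_1-\lambda_i)^{-1}\le\beta_0$, then $|\lambda^\pm(M)-\lambda_1|\le C/m$.*

*Proof.* For $x>0$ put $Q_x=(\lambda_1+x)I-M$, and let
$$
\Phi(\beta)=\min_{x>0}\big\{\beta(\lambda_1+x)-\tfrac12\log\det Q_x\big\}.
$$
We first show that
$$
-C\log D\le\psi(\beta)-\Phi(\beta)-\tfrac D2\log\tfrac D{2e\beta}\le0. \tag{A.5}
$$
The image of $\sigma$ under $u\mapsto Q_x^{-1/2}u/|Q_x^{-1/2}u|$ has density $(\det Q_x)^{1/2}(a'Q_xa)^{-D/2}$; see [24]. Hence, with $y_x(u)=1/(u'Q_x^{-1}u)$,
$$
e^{\psi(\beta)}=e^{\beta(\lambda_1+x)}(\det Q_x)^{-1/2}\int y_x^{D/2}e^{-\beta y_x}\,d\sigma .
$$
The integrand is largest when $y_x=y_*:=D/(2\beta)$. This gives the upper bound in (A.5).

For the lower bound, let $u_1$ be the coordinate of $u$ along a top eigenvector. Then $x\le y_x\le x/u_1^2$, and $\log y_x$ is an increasing 1-Lipschitz function of $\log x$. By the Paley–Zygmund inequality, $u_1^2\ge1/(2D)$ with probability at least $1/12$. On this event the solution $x(u)$ of $y_x=y_*$ lies in $[y_*/(2D),y_*]$.

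By the pigeonhole principle, some fixed $x$ satisfies $|\log x-\log x(u)|\le1/D$ with probability at least $cD^{-2}$. For such $u$ the integrand is at least $e^{-1}$ times its maximum. This proves (A.5).

The minimizer $x_\beta$ in the definition of $\Phi$ satisfies
$$
2\beta=\sum_i(x_\beta+\lambda_1-\lambda_i)^{-1},\qquad\Phi'(\beta)=\lambda_1+x_\beta .
$$
Thus $x_\beta$ decreases in $\beta$, and $2\beta x_\beta=\sum_ix_\beta/(x_\beta+\lambda_1-\lambda_i)$ is nonincreasing. Put $\bar x(\beta)=\int_1^2x_{\beta y}\,dy$. Then $0\le2\bar x(2\beta_0)\le\bar x(\beta_0)\le x_{\beta_0}$, and (A.5) gives
$$
\lambda^+=\lambda_1+\bar x(\beta_0)+O(1/m),\qquad
\lambda^-=\lambda_1+2\bar x(2\beta_0)-\bar x(\beta_0)+O(1/m).
$$
This proves the first claim. Under the additional hypothesis, $2\beta_0\le1/x_{\beta_0}+\beta_0$. So $x_{\beta_0}\le1/\beta_0$, which proves the second. ∎

**Lemma 6.** $m^{1/3}(\lambda(Z)-2sm)\Rightarrow TW_1$.

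*Proof.* The ordered eigenvalues of $W$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)e^{-\sum\lambda_i^2/4}$, which vanishes at $\lambda_1=\lambda_2$. Integrating its derivative in $\lambda_1$ gives
$$
E\sum_{i\ge2}(\lambda_1-\lambda_i)^{-1}=\tfrac12E\lambda_1\le m .
$$
So $sW$ satisfies the last hypothesis of Lemma 5 with probability at least $1-C/\log m$. By Lemma 1(iv), both variables $m^{1/3}(\lambda^\pm(sW)-2sm)$ converge to $TW_1$.

Write either of $\lambda^\pm$ as a constant plus $\beta_0^{-1}\sum_\beta k_\beta\psi(\beta)$. Let $Z_t$ be the matrix of $g_t$, and let $\varphi$ be smooth with compact support. Gaussian integration by parts gives
$$
\begin{aligned}
\frac d{dt}E\varphi\big(m^{1/3}(\lambda^\pm(Z_t)-2sm)\big)
={}&\frac{m^{1/3}}2\sum_{\beta=\tilde\beta}\frac{k_\beta\beta^2}{\beta_0}\,E\big[\varphi'\,\langle\Delta(a,a)-\Delta(a,b)\rangle_t\big]\\
&+\frac{m^{2/3}}2\sum_{\beta,\tilde\beta}\frac{k_\beta k_{\tilde\beta}\beta\tilde\beta}{\beta_0^2}\,E\big[\varphi''\,\langle\Delta(a,b)+2\mu_2\rangle_t\big].
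\end{aligned}
$$
By Lemma 4, this is $O(m^{-1/60}\log m)$ uniformly in $t$. Hence both variables $m^{1/3}(\lambda^\pm(Z)-2sm)$ converge to $TW_1$. The first claim of Lemma 5 concludes the proof. ∎

From now on, $\delta(a)=\operatorname{dist}(a,\mathcal T)$.

**Lemma 7.** *With probability tending to one, $g(a)\le2m+Cm^{1/10}-m\delta(a)^2/4$ for all $a\in\mathbb S$.*

*Proof.* By Lemma 1(i), it suffices to show that $E\sup(g+m\delta^2/4)\le2m+Cm^{1/10}$. The increments of $g_0$ have variance at most $4s^2|a-b|^2$. By Lemmas 3 and 1(iii), we may therefore replace $g$ by
$$
\sqrt{4s^2+\epsilon}\,\langle\Gamma_1,a\rangle+C_2\epsilon^{-1/2}\langle J\Gamma_2,T(a)\rangle .
$$
Put $a_0=\Gamma_1/|\Gamma_1|$ and $\eta=|a-a_0|$. Replacing $T(a)$ by $T(a)-T(a_0)$ does not change the expected supremum. We have
$$
\langle\Gamma_1,a\rangle=|\Gamma_1|(1-\eta^2/2),\qquad\delta(a)^2\le\eta^2+4\cdot1_{\{a_0\notin\mathcal T\}}.
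$$
Outside an event of probability $Ce^{-cm}$, we have $|\Gamma_1|\ge3m/4$, $a_0\in\mathcal F$ and $\|J\Gamma_2\|\le C\sqrt m$. By (A.2), the term in $\Gamma_2$ is then at most
$$
C(m^{9/20}\eta+m^{19/20}\eta^2)\le1+m\eta^2/4 .
$$
The term in $\Gamma_1$ loses at least $m\eta^2/2$, so the supremum is at most
$$
\sqrt{4s^2+\epsilon}\,|\Gamma_1|+1+m1_{\{a_0\notin\mathcal T\}}.
$$
By Lemma 2, this has expectation at most $2m+Cm^{1/10}$. The exceptional event again contributes $o(1)$. ∎

*Proof of Theorem 1.* By (A.1),
$$
|v(a)-\bar v|\le m^{-3/2}+C\big(\delta(a)/m+\delta(a)^4\big). \tag{A.6}
$$
We work on the event where Lemma 7 holds and $|\lambda(Z)-2sm|\le1$. Its probability tends to one. A top eigenvector of $Z$ then has $\delta\le Cm^{-9/20}$, and so $v=\bar v+O(m^{-29/20})$ there. Consequently
$$
\xi\ge\lambda(Z)^2/(4\bar v)-Cm^{11/20}.
$$

Let $a$ attain the maximum in (1). The last bound gives $g(a)\ge(2m-C)\sqrt{v(a)}$, so Lemma 7 and A2 imply $\delta(a)=o(1)$. By (A.6), $\sqrt{v(a)}\ge1-C/m-C\delta(a)^4$. Using Lemma 7 again,
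$$
m\delta(a)^2/4\le Cm^{1/10}+Cm\delta(a)^4 .
$$
Hence $\delta(a)\le Cm^{-9/20}$ as well, and
$$
\xi=\frac{\lambda(Z)^2}{4\bar v}+O(m^{11/20}).
$$
Since $11/20<2/3$, Lemma 6 yields $m^{-2/3}(\xi-m^2s^2/\bar v)\Rightarrow TW_1$. Finally,
$$
\int\tfrac12\operatorname{Var}g\,d\sigma=s^2+\mu_2,\qquad\tfrac12\operatorname{Var}\int g\,d\sigma=s^2/D+\mu_2 .
$$
Thus $s^2/\bar v=1+s^2-\bar v+O(m^{-2})=1+d_m/m+O(m^{-2})$. ∎

## Appendix B. Proof of Theorem 2

An invertible linear transformation of the data maps BEKK models to BEKK models, and it preserves B1 and the gains. We may therefore take $X=X^\circ$. Let $H_t$ be the true conditional covariance, and put $\varepsilon_t=H_t^{-1/2}X_t$ and $G_t=\varepsilon_t\varepsilon_t'-I$.

Square-integrable random symmetric matrices form a Hilbert space, with inner product $(F,\tilde F)=E\langle F,\tilde F\rangle$ and norm $\|\cdot\|_2$. Fix $t$, and write $H=H_t$ and $x=X_{t-r-1}$. Define
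$$
\begin{aligned}
\mathcal N_0&=\{H^{-1/2}SH^{-1/2}:S=S'\},\\
\mathcal N_1&=\Big\{H^{-1/2}\sum_{l\le r}\big(E_lX_{t-l}X_{t-l}'+X_{t-l}X_{t-l}'E_l'\big)H^{-1/2}:E_l\in\mathbb R^{m\times m}\Big\},\\
h_A&=H^{-1/2}Axx'A'H^{-1/2}.
\end{aligned}
$$
Let $\pi$ be the orthogonal projection on $\mathcal N=\mathcal N_0+\mathcal N_1$, and let $\pi^\perp=1-\pi$.

**Lemma 8.** *Theorem 2(i) holds with $\xi_m$ given by (1), where $v(A)=\|\pi^\perp h_A\|_2^2$ and $g$ is the centred Gaussian field with the same covariance as $A\mapsto\langle G_t,\pi^\perp h_A\rangle$.*

*Proof.* We follow Chernoff's argument [11]. Let $h=(h_0,\dots,h_K)$ consist of a symmetric matrix $h_0$ and linear maps $h_l$ on symmetric matrices. Put
$$
\Delta_t(h)=H_t^{-1/2}\Big(h_0+\sum_lh_l(X_{t-l}X_{t-l}')\Big)H_t^{-1/2}.
$$
The map $h\mapsto\Delta_t(h)$ into the Hilbert space is injective. Under B3, this holds because the lagged observations have a joint density. Under B2, it holds because the $G_{t-l}$ are independent and centred, and
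$$
E\langle G_t,S\rangle^2=2|S|^2+\kappa\sum_iS_{ii}^2\ge|S|^2\qquad(S=S').
$$
We identify $h$ with $\Delta_t(h)$.

Let $h(\theta)$ have components $C-I$ and $S\mapsto A_lSA_l'-\alpha_lS$, where absent coefficients are zero. Then $H_t^{-1/2}H_t(\theta)H_t^{-1/2}=I+\Delta_t(h(\theta))$. For the true parameter $\theta_r$,
$$
El_t(\theta_r)-El_t(\theta)=\tfrac12E\big[\log\det(I+\Delta_t)+\operatorname{Tr}(I+\Delta_t)^{-1}-m\big],
$$
which is positive unless $h(\theta)=0$. By B1, $\sup_\theta|l_t(\theta)|$ is integrable, so the ergodic theorem holds uniformly in $\theta$. This proves the claim for $q<r$. For $q\ge r$, it shows that $h(\hat\theta_q)\to0$ a.s., where $\hat\theta_q$ is a maximizer on $\Theta_q$.

The matrices $H_t(\theta)$ are uniformly bounded below. Taylor's formula therefore gives
$$
l_t(\theta)-l_t(\theta_r)=\tfrac12\langle G_t,\Delta_t\rangle-\tfrac14|\Delta_t|^2-\tfrac12\langle G_t,\Delta_t^2\rangle+O\Big(\|h\|_2^3\sum_{l=0}^K(1+|X_{t-l}|^8)\Big).
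$$
Summing, we obtain, uniformly in $\theta$,
$$
\log L_n(\theta)-\log L_n(\theta_r)=\tfrac12\sqrt n\,\mathcal S_n(h)-\tfrac n4\|h\|_2^2\big(1+o_P(1)+O_P(\|h\|_2)\big),
$$
where $\mathcal S_n(h)=n^{-1/2}\sum_t\langle G_t,\Delta_t(h)\rangle$. By the central limit theorem for stationary ergodic martingale differences, $\mathcal S_n$ converges to a Gaussian linear form $\mathcal S$. Hence $\sqrt n\,h(\hat\theta_q)=O_P(1)$.

The map $A\mapsto(S\mapsto ASA')$ is proper, determines $A$ up to sign, and is an immersion at $\sqrt{\alpha_l}\,I$ for $l\le r$. By B1, the sets $\sqrt n\,h(\Theta_q)$ thus converge, on bounded sets, to a closed cone. This cone is the product of $\mathcal N$ and one copy of $\{S\mapsto ASA':A\in\mathbb R^{m\times m}\}$ for each lag $r<l\le q$. The maximized log-likelihood ratios converge jointly to the maxima of $\frac12\mathcal S(h)-\frac14\|h\|_2^2$ over these cones.

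Maximizing first over $\mathcal N$ produces a term common to all $q$ and replaces $h$ by $\pi^\perp h$. For $q=r+1$ this gives (1). Under B2, the projected direction at lag $l$ is $AG_{t-l}A'$. Directions at different lags are orthogonal, and their scores are uncorrelated. So the maximum splits into independent, identically distributed terms. ∎

**Lemma 9.** *Under B2, the pair $(g,v)$ satisfies A1–A2, and $d_m=\kappa+O(1/m)$.*

*Proof.* We have $EG_{ij}G_{kl}=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+\kappa1_{\{i=j=k=l\}}$. Applying this to both factors of $\langle G_t,AG_{t-1}A'\rangle$ gives
$$
\begin{aligned}
\tfrac12\operatorname{Cov}(g(A),g(B))={}&\langle A,B\rangle^2+\operatorname{Tr}[(A'B)^2]\\
&+\kappa\sum_i(AB')_{ii}^2+\kappa\sum_i(A'B)_{ii}^2+\frac{\kappa^2}2\sum_{i,j}A_{ij}^2B_{ij}^2,\\
v(A)={}&|A|^4+\operatorname{Tr}[(A'A)^2]+\kappa\sum_i(A'A)_{ii}^2 .
\end{aligned}
$$
Each of the three sums in the covariance has the form $\operatorname{Tr}[((\iota A)'\iota B)^2]$. Here $\iota A$ is block diagonal, and its blocks are respectively the rows, the columns or the entries of $A$. These maps are diffuse, because $|\iota A|=|A|$, $\|\iota A\|\le\|A\|$, and a standard Gaussian $m\times m$ matrix has expected norm at most $2\sqrt m$. Also $v\ge1$ on $\mathbb S$, since $\kappa\ge-1$. This proves A1–A2.

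The fourth moments of $\sigma$ give
$$
\int\big(\tfrac12\operatorname{Var}g-v\big)d\sigma=\frac{\kappa(m+2)+3\kappa^2/2}{m^2+2}.
$$
The variable $\int g\,d\sigma$ has the variance of $m^{-2}\operatorname{Tr}G_t\operatorname{Tr}G_{t-1}$, which is $(2+\kappa)^2/m^2$. Substituting in (2) concludes the proof. ∎

**Lemma 10.** *Under B3, after a linear change of variable and a rescaling that leave $\xi_m$ unchanged, $(g,v)$ satisfies A1–A2, and $d_m=-\kappa/(\kappa+3)+O(1/m)$.*

*Proof.* Put $\mathcal K(A,B)=(\pi^\perp h_A,\pi^\perp h_B)$. Since $\varepsilon_t$ is Gaussian, $\operatorname{Cov}(g(A),g(B))=2\mathcal K(A,B)$ and $v(A)=\mathcal K(A,A)$. All error terms below are uniform for $|A|,|B|\le1$, and $m$ is large.

*(a) Preliminaries.* We use the random coefficient representation of BEKK-ARCH processes (see [25]). In law,
$$
X_t=\zeta_t+\sum_{l\le r}\sqrt{\alpha_l}\,\eta_{t,l}X_{t-l},
$$
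with independent standard Gaussian vectors $\zeta_t$ and scalars $\eta_{t,l}$. Given $\eta$, the $m$ coordinates are i.i.d. centred Gaussian processes. Hence $R=|x|^2/m$ satisfies $ER=Ex_1^2$, $ER^2=(1+2/m)Ex_1^4/3$ and $ER^4=O(1)$. In particular,
$$
\omega_0:=\frac{\operatorname{Var}R}{ER^2}=\frac\kappa{\kappa+3}+O(1/m).
$$

Let $Y$ be the matrix with columns $\sqrt{\alpha_l}X_{t-l}$, $l\le r$, and let $\Pi$ be the orthogonal projection on its range. Then
$$
H=I+YY',\qquad H^{-1}=I-QQ',\qquad Q=Y(I+Y'Y)^{-1/2},\qquad\|Q\|\le1 .
$$
Given $\eta$, the covariance of $r+1$ consecutive values of one coordinate is at least $[(I-N)'(I-N)]^{-1}$. Here $N$ is strictly triangular, and its nonzero entries are of the form $\sqrt{\alpha_l}\eta_{s,l}$. So the inverse of this covariance has moments of all orders. The inverse moments of a Wishart matrix of fixed size then show that $\nu=\|\Pi H^{-1/2}\|^2$ is $O(1/m)$ in every $L^k$.

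The law of $(x,Y)$ is invariant under orthogonal maps of $\mathbb R^m$. Conditionally on its Gram matrix $\mathcal G$, it is thus the image of a fixed configuration under a uniform orthogonal matrix $U$. For fixed vectors $u,w$ of norm at most one and any matrix $M$,
$$
(Uu)'M(Uw)-\frac{u'w\operatorname{Tr}M}m\quad\text{is centred and is }O(|M|/m)\text{ in every }L^k. \tag{B.1}
$$
For $u=w$ this is the usual moment bound for quadratic forms on the sphere. For $u\perp w$ it follows by conditioning on $Uu$, and linearity gives the general case.

Put $\hat x=x/|x|$, $p=Q'\hat x$, $e_A=\operatorname{Tr}A/\sqrt m$ and $\bar A=e_AI/\sqrt m$. The variables $R$, $p$ and $\nu$ are functions of $\mathcal G$. By (B.1),
$$
Q'Ax=\sqrt R\,(e_Ap+\delta_A),
$$
where, given $\mathcal G$, the vector $\delta_A$ is centred and $O(m^{-1/2})$ in every $L^k$.

We write $\mathcal B$ for any linear combination, with bounded coefficients, of traces of the following kind. There are four factors, two from $\{A,A',\bar A\}$ and two from $\{B,B',\bar B\}$, and at least one of them is barred. Such a combination is a remainder. It is also $O(m^{-1/2})$, because $\|\bar A\|\le|A|/\sqrt m$.

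*(b) The information before projection.* Let $M=A'B$ and $\chi_M=m\hat x'M\hat x-\operatorname{Tr}M$. Then $(h_A,h_B)=E(x'A'H^{-1}Bx)^2$, and
$$
x'A'H^{-1}Bx=R\big[\langle A,B\rangle-|p|^2e_Ae_B+\chi_M-e_Ap'\delta_B-e_Bp'\delta_A-\delta_A'\delta_B\big].
$$
For any two matrices $M$ and $\tilde M$,
$$
E\chi_M\chi_{\tilde M}=\frac{m\operatorname{Tr}[M(\tilde M+\tilde M')]-2\operatorname{Tr}M\operatorname{Tr}\tilde M}{m+2}.
$$
Also $E[Qp\mid\mathcal G,\hat x]=|p|^2\hat x$, so $E[p'\delta_B\mid\mathcal G,\hat x]=|p|^2\chi_B/\sqrt m$. Therefore
$$
E[\chi_Me_Ap'\delta_B\mid\mathcal G]=|p|^2\operatorname{Tr}[A'B\bar A(B+B')]+O(1/m),
$$
and similarly for the term in $e_Bp'\delta_A$. In the square of the bracket, the other terms with a single factor $\delta$ are centred. Those with two or more such factors are $O(1/m)$. Hence
$$
(h_A,h_B)=E\big[R^2(\langle A,B\rangle-|p|^2e_Ae_B)^2\big]+ER^2\big(\operatorname{Tr}(M^2)+|M|^2\big)+\mathcal B+O(1/m). \tag{B.2}
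$$

*(c) The intercept.* Let $\pi_0$ be the projection on $\mathcal N_0$. Since $EQQ'\le(r/m)I$, we have
$$
\|H^{-1/2}SH^{-1/2}\|_2^2=|S|^2(1+O(1/m)).
$$
Moreover, $(h_A,H^{-1/2}SH^{-1/2})=\langle Eww',S\rangle$, where
$$
w=H^{-1}Ax=\sqrt R\,(\sqrt m\,A\hat x-e_AQp-Q\delta_A).
$$
For $|S|\le1$, (B.1) shows that $\sqrt m\,\hat x'A'SQ$ and $Q'SQ$ are $O(m^{-1/2})$ in every $L^k$, given $\mathcal G$. So the terms of $Eww'$ containing $\delta_A$ are $O(1/m)$ in Frobenius norm. In that norm,
$$
Eww'=(ER)AA'-E[R|p|^2]\,\bar A(A+A')+E[R|Qp|^2]\,\bar A^2+O(1/m).
$$
The second and third terms have norm $O(m^{-1/2})$. It follows that
$$
(\pi_0h_A,\pi_0h_B)=(ER)^2|M|^2+\mathcal B+O(1/m). \tag{B.3}
$$

*(d) The true lags.* The space $\mathcal N_1$ is contained in $\mathcal L=\{F:(I-\Pi)F(I-\Pi)=0\}$. The projection $\pi_{\mathcal L}$ on $\mathcal L$ satisfies $|\pi_{\mathcal L}F|^2\le2|\Pi F|^2$. By the bound on $\nu$,
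$$
\|\pi_{\mathcal L}h_A\|_2^2\le2E[\nu|Ax|^4]=O(1/m),\qquad
\|\pi_{\mathcal L}F\|_2^2=O(1/m)\|F\|_2^2\quad(F\in\mathcal N_0).
$$
The second bound says that $\mathcal N_0$ and $\mathcal L$ are almost orthogonal. Thus, for every $F$,
$$
\|\pi F\|_2\le2\big(\|\pi_0F\|_2+\|\pi_{\mathcal L}F\|_2\big). \tag{B.4}
$$
Taking $F=h_A-\pi_0h_A$ gives $\|(\pi-\pi_0)h_A\|_2^2=O(1/m)$. So $\mathcal K$ is the difference of (B.2) and (B.3), up to $O(1/m)$.

*(e) Assumptions A1–A2.* Let $\omega_1$ and $\omega_2$ be the mean and variance of $|p|^2$ under the probability with density $R^2/ER^2$. We have shown that
$$
\frac{\mathcal K(A,B)}{ER^2}=(\langle A,B\rangle-\omega_1e_Ae_B)^2+\omega_2e_A^2e_B^2+\operatorname{Tr}[(A'B)^2]+\omega_0|A'B|^2+\mathcal B+O(1/m). \tag{B.5}
$$
Given $\eta$, the matrix $\mathcal G/m$ converges to a nonsingular limit. Since $1-|p|^2\ge|(I-\Pi)\hat x|^2$, Fatou's lemma gives $\liminf_m(1-\omega_1)>0$.

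Divide $g$ by $(ER^2)^{1/2}$ and $v$ by $ER^2$, and substitute
$$
A=a-\bar a+(1-\omega_1)^{-1/2}\bar a,\qquad a\in\mathbb R^{m\times m}.
$$
These operations do not change (1). The first term of (B.5) becomes $\langle a,b\rangle^2$. The maps sending $a$ to $A$, $A'$, $\bar A$ and the $1\times1$ matrix $e_A$ are diffuse, so the other terms form a remainder. For $a=b$ those terms are nonnegative or $O(m^{-1/2})$. This proves A1–A2.

*(f) The centring.* Since $\operatorname{Var}g=2v$, formula (2) reads $d_m=-m\|\pi^\perp\bar h\|_2^2/ER^2$, where
$$
\bar h=\int h_A\,d\sigma(a)=\frac RmH^{-1}+\frac{\omega_1}{(1-\omega_1)m^3}H^{-1/2}xx'H^{-1/2}.
$$
The last term has norm $O(m^{-2})$. As $H^{-1}\in\mathcal N_0$, we may replace $RH^{-1}$ by $F=(R-ER)H^{-1}$ without changing $\pi^\perp\bar h$.

Now $\|F\|_2^2=m\operatorname{Var}R+O(1)$ and $\|\pi_{\mathcal L}F\|_2=O(1)$. Also
$$
(F,H^{-1/2}SH^{-1/2})=E\big[(R-ER)\langle H^{-2}-I,S\rangle\big]=O(|S|),
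$$
so $\|\pi_0F\|_2=O(1)$. By (B.4), $\|\pi F\|_2=O(1)$. Hence $\|\pi^\perp\bar h\|_2^2=\operatorname{Var}R/m+O(m^{-2})$, and $d_m=-\omega_0+O(1/m)$. ∎

Lemma 8 gives part (i) of Theorem 2. Part (ii) follows from Theorem 1 and Lemmas 9 and 10.
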